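\documentclass{amsproc}
\usepackage{amssymb, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\numberwithin{equation}{section}

\begin{document}

\title[Almost everywhere norm retrieval]{Almost everywhere norm retrieval and polynomial retrieval by complex frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{Primary 42C15; Secondary 52C25, 05B35}
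\keywords{Norm retrieval, phase retrieval, frames, Naimark complement}

\begin{abstract}
For an arbitrary finite frame in $\C^N$, we find all polynomials in $x$ and $\bar x$ which the intensity measurements determine for almost every signal $x$. They form the algebra generated by the intensities of an explicit larger family of vectors, which we call the completion of the frame. In degree two this classifies almost everywhere norm retrieval: it holds if and only if the identity is in the span of the rank one projections onto the vectors of the completion. As further consequences, we classify almost everywhere phase retrieval and, when both dimensions are at least two, decide when it passes from a Parseval frame to its Naimark complement.
\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for a signal $x$, up to a unimodular factor, from the intensities $|\ip{x}{\varphi_i}|^2$ \cite{BCE}. When a frame cannot do this, its measurements still determine something, and one would like to know what. Bahmanpour, Cahill, Casazza, Jasper and Woodland \cite{BCCJW} raised this question for $\|x\|$ and called it {\it norm retrieval}. They proved that a frame yields phase retrieval exactly when all its invertible images yield norm retrieval. They also observed that norm retrieval holds whenever the identity is in the span of the measuring projections. They proved the converse for bases and showed that it fails in general.

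In the present paper we show that the converse holds for every finite complex frame after two adjustments. We ask for recovery of almost every signal, and we enlarge the frame to its {\it completion}, which is built from it by rank computations and linear algebra. This is the degree two case of our main result, Theorem \ref{main}: {\it a polynomial in $x$ and $\bar x$, of any degree, is determined almost everywhere by the measurements if and only if it is a polynomial in the intensities of the completion.} No genericity is assumed of the frame. For norm retrieval of every signal, the criterion is necessary but not always sufficient.

Real norm retrieval has been studied in \cite{CC,CGJT,TH}, and almost everywhere phase retrieval by real frames in $\R^N$ is classified in \cite{FMNW}. In $\C^N$, a generic frame of $2N$ vectors yields phase retrieval almost everywhere \cite{BCE,HRWX}, and Xu \cite{Xu} recently proved that for $N\ge2$ no smaller frame does. The closest earlier work concerns frames of vectors $e_a-e_b$, whose intensities are the squared edge lengths of a framework in the plane. There Jackson and Jord\'an \cite{JJ} characterized when all distances are determined. The question of which individual distances are determined is the subject of \cite{JJS} and of recent work of Jord\'an and Tanigawa \cite{JT}. Theorem \ref{main} treats all frames, and all polynomials in place of single intensities.

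We use a dimension formula of Bernstein \cite{Be} and a theorem of Loewy \cite{Lo} on principal minors. Section 4 is modelled on the equality case of Kneser's theorem, as treated for codes in \cite{MZ} and through triples in \cite{BDM}. Section 5 uses Naimark complements to parametrize the critical points of the intensity map. For frameworks these form the zero set of the pure condition of White and Whiteley \cite{WW}. We show that the map folds there, and the folds then play the part of the mirrors in Chevalley's theorem on reflection groups \cite{Ch}. Section 6 assembles the proof and returns to the question of \cite{BCCJW} about Naimark complements.

\section{Preliminaries}

Throughout, $\Phi=\{\varphi_i\}_{i\in E}$ is a frame of $M=|E|$ nonzero vectors for $\C^N$, and $\T$ is the unit circle. For $S\subseteq E$ let $W_S=\lspan\{\varphi_i\}_{i\in S}$ and $r(S)=\dim W_S$. A {\bf polynomial} on $\C^N$ is a complex polynomial in $x$ and $\bar x$. The {\bf intensity} of a vector $\psi$ is the polynomial $|\ip{x}{\psi}|^2$.

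\begin{definition}
A signal $x'$ is a {\bf partner} of $x$ if $|\ip{x'}{\varphi_i}|=|\ip{x}{\varphi_i}|$ for all $i$. A polynomial $p$ is {\bf retrievable} if, for almost every $x$, we have $p(x')=p(x)$ for all partners $x'$. The algebra of retrievable polynomials is $\cA(\Phi)$. The frame yields {\bf almost everywhere norm retrieval} if $\|x\|^2$ is retrievable. It yields {\bf almost everywhere phase retrieval} if almost every $x$ has no partners outside $\T x$, that is, if all Hermitian forms are retrievable.
\end{definition}

The algebra $\cA(\Phi)$ is closed under conjugation and scaling, and its elements are invariant under $\T$. So it is spanned by polynomials which are homogeneous of the same degree in $x$ and in $\bar x$. A family which does not span is regarded as a frame for its span, and its polynomials are composed with the orthogonal projection. Adding a vector with retrievable intensity does not change $\cA(\Phi)$.

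Suppose the signals having a partner with some semialgebraic property form a set of positive measure. Then such a partner can be chosen smoothly and semialgebraically on an open set \cite{BCR}. By shrinking this set we may make any finite list of ranks constant.

We identify $x$ with $u=\{\ip{x}{\varphi_i}\}_{i\in E}$, and we let $L\subseteq\C^E$ be the space of these vectors. Products and quotients in $\C^E$ are coordinatewise. For subspaces $A,B\subseteq\C^E$, let $AB$ be the span of all products, and let $A^\perp$ be the annihilator of $A$ for the {\it bilinear} form $\sum a_ib_i$. If $\Phi$ is Parseval, its Naimark complement has coefficient space $\bar L^\perp$.

Let $A|_S\subseteq\C^S$ be the restriction of $A$, and let $d_A(S)$ be its dimension. Let $A_S$ consist of the vectors of $A$ supported in $S$. Then $(A|_S)^\perp=(A^\perp)_S$. Put
\[
\lambda_A(S)=d_A(S)-\dim A_S=\dim A-\dim A_S-\dim A_{S^c}=|S|-\dim A_S-\dim (A^\perp)_S .
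\]
Thus $\lambda_A=\lambda_{A^\perp}$ and $\lambda_L(S)=\dim(W_S\cap W_{S^c})$. We say $A$ has {\bf full support} if no coordinate vanishes on it. We call $A\neq0$ {\bf connected} if $\lambda_A(S)>0$ whenever $\emptyset\ne S\neq E$. A connected space has full support, and the only multipliers preserving it are the constants. We call $A$ {\bf full spark} if $d_A(S)=\min(|S|,\dim A)$ for all $S$. This passes to $A^\perp$, $A|_S$ and $A_S$. A proper nonzero full spark space is connected.

The next theorem is the rank form of \cite[Theorem 3.1]{Be}.

\begin{theorem}\cite{Be}\label{bern}
Let $A,B\subseteq\C^E$ have full support. For $(\alpha,\beta)$ in a nonempty Zariski open subset of $A\times B$,
\[
\dim(\alpha B+\beta A)=\min\sum_j\big(d_A(E_j)+d_B(E_j)-1\big),
\]
where the minimum is over all partitions of $E$ into nonempty sets $E_j$.
\end{theorem}

It implies a form of Kneser's theorem (compare \cite{MZ}).

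\begin{corollary}\label{kneser}
If $AB$ is connected, then $\dim(\alpha B+\beta A)=\dim A+\dim B-1$ for generic $(\alpha,\beta)$. In particular, $\dim AB\ge\dim A+\dim B-1$.
\end{corollary}

\begin{proof}
Otherwise a partition with at least two parts attains the minimum, and $\alpha B+\beta A$ is the direct sum of its restrictions to the parts. Then $1_{E_1}\alpha\beta\in AB$ for generic $(\alpha,\beta)$, and hence for all. So $AB$ is not connected.
\end{proof}

At a point $u\in L$ with no zero entries, the differential of $u\mapsto\log|u|$ has image $\re(L/u)$. Its complexification is
\[
R=L/u+\bar L/\bar u .
\]
The pairs $(u,\bar u)$ are Zariski dense in $L\times\bar L$. So for almost every $u$, the Jacobian of the intensities indexed by $S$ has rank
\begin{equation}\label{rho}
d_R(S)=\rho(S):=\min\sum_j\big(2r(S_j)-1\big),
\end{equation}
the minimum being over partitions of $S$. This formula is the main theorem of \cite{DEPRY}, and the proof of (1) below follows an idea from there. It will be important that the exceptional sets in the next lemma are {\it complex} subvarieties.

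\begin{lemma}\label{generic}
(1) For $u$ in a nonempty Zariski open subset of $L$, the following holds. Let $H$ consist of the vectors constant on the parts of a partition of $E$, and let $\theta\in H\cap L/u$. Then $L/u+H$ is invariant under multiplication by the indicator of each level set of $\theta$.

(2) Let $\rho(S)=2r(S)-1$. For $w$ in a nonempty Zariski open subset of $L|_S$, almost every $u\in L$ with $u|_S=w$ has no zero entries, and the differential of $|u|^2$ at $u$ has rank $\rho(E)-\rho(S)$ on $L_{S^c}$.
\end{lemma}

\begin{proof}
(1) Take $u$ with no zero entries such that $\{\theta\in H:\theta u\in L\}$ has minimal dimension for each of the finitely many $H$. Then $\theta$ extends smoothly along any line $u+s\xi$ in $L$, and differentiation gives $\theta\xi\in L+Hu$. So $L/u+H$ is invariant under $\theta$, and hence under polynomials in $\theta$.

(2) Let $L^w=\{u\in L:u|_S\in\C w\}$. The rank on $L^w$ exceeds the rank on $L_{S^c}$ by one. For $w$ in a nonempty Zariski open set, $L^w$ has full support and the numbers $d_{L^w}(P)$ do not depend on $w$. By \eqref{rho} applied to $L^w$, the rank in question has the same almost everywhere value for all these $w$. At almost every $u\in L$, the differential of the intensities in $S$ has kernel $L_{S^c}+i\R u$. So this value is $\rho(E)-\rho(S)$.
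\end{proof}

\begin{theorem}\cite{Lo}\label{loewy}
Let $P,P'$ be $M\times M$ matrices, $M\ge4$, with equal corresponding principal minors. Assume $P$ is irreducible. Assume also that whenever $2\le|S|\le M-2$, one of the submatrices $P[S,S^c]$, $P[S^c,S]$ has rank at least two. Then $P'$ is diagonally similar to $P$ or to $P^{\mathsf T}$.
\end{theorem}

\section{Norm retrieval and the completion of a frame}

We now build the completion. By \eqref{rho}, $\rho$ is the rank function of a matroid. Call $\sum_j(2r(S_j)-1)$ the {\bf cost} of a partition. A partition of $S$ of least cost satisfies $\sum\rho(S_j)\le\rho(S)$, so it is a direct sum decomposition in this matroid. Hence $\rho(S)=2r(S)-1$ whenever $S$ is connected in the matroid.

\begin{definition}
The {\bf components} of $\Phi$ are the connected components of the matroid $\rho$, or equivalently the parts of the finest partition of $E$ of least cost. The frame is {\bf solid} if it has one component, that is, if every partition into two or more parts costs at least $2N$.
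\end{definition}

Each component is a solid frame for its span. Next we cut solid frames along lines.

\begin{definition}
A {\bf split} of a solid frame is a partition $S,S^c$ with $r(S),r(S^c)\ge2$ such that $W_S\cap W_{S^c}$ is a line $\C h$. We call $h$ a {\bf hinge}. The {\bf halves} are $\{\varphi_i\}_{i\in S}\cup\{h\}$ and $\{\varphi_i\}_{i\in S^c}\cup\{h\}$.
\end{definition}

The halves are solid. Indeed, in a partition of the first half, replacing $h$ by all of $S^c$ raises the cost by at most $2r(S^c)-2=2N-2r(S)$. Deleting one of two parallel vectors also preserves solidity.

Split each component of dimension at least two repeatedly, in any order, until no split remains. Keep one vector from each parallel class in each resulting frame. We call these frames the {\bf blocks} of $\Phi$. A block of dimension $n$ has at least $2n$ vectors, and its coefficient space satisfies
\begin{equation}\label{threeconn}
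\lambda_L(S)\ge2\quad\mbox{whenever }|S|,|S^c|\ge2 .
\end{equation}

\begin{definition}
A block with span $V$ of dimension $n$ is
\begin{enumerate}
\item {\bf thin} if its intensities span a space of dimension $2n-1$;
\item {\bf real} if it is not thin and, after rescaling, its vectors lie in a real subspace $V_\R$ with $V=V_\R\oplus iV_\R$;
\item {\bf complex} otherwise.
\end{enumerate}
Two complex blocks are adjacent if they contain multiples of the same hinge. A {\bf cluster} is the union of a maximal connected collection of complex blocks. The {\bf completion} $\widehat\Phi$ consists of the vectors of $\Phi$, the hinges, the spaces $V_\R$ of the real blocks, and the spans of the clusters.
\end{definition}

\begin{theorem}\label{norm}
A frame $\Phi$ for $\C^N$ yields almost everywhere norm retrieval if and only if $I\in\lspan\{\psi\psi^*:\psi\in\widehat\Phi\}$.
\end{theorem}

This follows by taking the degree two part of the next theorem, whose proof occupies the rest of the paper.

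\begin{theorem}\label{main}
For every frame $\Phi$ for $\C^N$, the algebra $\cA(\Phi)$ is generated by the intensities $|\ip{x}{\psi}|^2$ with $\psi\in\widehat\Phi$.
\end{theorem}

\begin{example}
Let $\Phi$ be full spark, $N\geq2$. If $M\le 2N-1$ the components are singletons, and if $M\ge2N$ then $\Phi$ is a single block. So $\Phi$ yields almost everywhere norm retrieval exactly when $I\in\lspan\{\varphi_i\varphi_i^*\}$, or $\Phi$ is a complex block, or $\Phi$ is a real block whose Gram matrix is real after rescaling the vectors.
\end{example}

\begin{example}
The frame $e_1,\ e_2,\ e_1+e_2,\ e_1+ie_2,\ e_3,\ e_1+e_3,\ e_1+ie_3$ has two complex blocks with hinge $e_1$. They form one cluster, and indeed $x_2\bar x_3$ is determined when $x_1\ne0$. Phase retrieval fails when $x_1=0$, so by \cite{BCCJW} some invertible image of this frame fails norm retrieval. Hence ``almost everywhere'' cannot be removed from Theorem \ref{norm}.
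\end{example}

\section{Phase retrieval by blocks}

In this section we show that a block which is not thin has only the obvious ambiguities. A family of partners will produce three spaces for which Corollary \ref{kneser} is an equality, so we study these first.

\begin{definition}
Connected spaces $A,B,C\subseteq\C^E$ form a {\bf critical triple} if their dimensions add up to $M+1$ and the product of any two is the annihilator of the third. A {\bf cut} is a set $S$ with $|S|,|S^c|\ge2$ and $\lambda_A(S)=\lambda_B(S)=\lambda_C(S)=1$.
\end{definition}

Call $Q\subsetneq E$ an {\bf $A$-set} if $A_Q$ is connected in $\C^Q$. For $S\neq E$, the space $A_S$ is the direct sum of the $A_Q$ over certain disjoint $A$-sets $Q\subseteq S$. We call these sets the {\bf summands} of $A_S$.

\begin{lemma}\label{triple}
Let $A,B,C$ be a critical triple, in any order.
\begin{enumerate}
\item If $Q$ is an $A$-set, then $\dim A_QB\ge\dim A_Q+d_B(Q)-1$.
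\item If $S$ is a cut, then $\dim A_S+\dim B_S+\dim C_S=|S|-1$.
\item If $\lambda_A(S)=1$ and $|S^c|\ge2$, then every summand of $A_S$ is a cut.
\item If there is no cut and all three dimensions are at least two, then $A,B,C$ are full spark.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If an indicator $1_P$ preserves $A_QB$, then $1_PA_Q\subseteq(BC)^\perp=A$, so $1_P$ preserves $A_Q$. Hence $A_QB$ is connected in $\C^Q$, and Corollary \ref{kneser} applies.

For the rest, put $\delta(S)=d_A(S)+d_B(S)+d_C(S)-|S|-1$. By Corollary \ref{kneser}, $BC=\beta C+\gamma B$ for generic $\beta\in B$ and $\gamma\in C$. So for $S\ne\emptyset$,
\begin{equation}\label{delta}
d_{BC}(S)\le d_B(S)+d_C(S)-1,\qquad\mbox{that is,}\qquad\lambda_A(S)\le\delta(S).
\end{equation}
If $Q$ is an $A$-set, then $(BC)|_Q=(A_Q)^\perp$ is nonzero and connected. Hence $|Q|\ge2$, and Corollary \ref{kneser} gives equality in \eqref{delta} for $Q$.

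(2) We have $\delta(S)+\delta(S^c)=\lambda_A(S)+\lambda_B(S)+\lambda_C(S)-1=2$. So $\delta(S)=1$ by \eqref{delta}, which is the claim.

(3) We have $A|_S=A_S+\C\alpha$ for some $\alpha$. Restricting to a summand $Q$ gives $\lambda_A(Q)=1$. So $\delta(Q)=1$, and \eqref{delta} for $B$ and $C$ shows that $Q$ is a cut.

(4) By (3), each of $\lambda_A,\lambda_B,\lambda_C$ is at least two on sets $S$ with $|S|,|S^c|\ge2$. Write $g=d_{AB}$, and call $P$ {\it tight} if $g(P)=d_A(P)+d_B(P)-1$. Suppose $AB=C^\perp$ is not full spark. Then some minimal support of a vector of $C$ has size at most $\dim AB$. It is a $C$-set, so it is tight and has at least two elements. Enlarge it to a maximal tight set $P$ with $g(P)<\dim AB$. Then
\begin{equation}\label{outside}
\dim(AB)_{P^c}=\dim A_{P^c}+\dim B_{P^c}>0 .
\end{equation}
Say $A_{P^c}\neq0$, and let $Q$ be one of its summands.

We claim $P\cup Q$ is tight. We have $d_A(P\cup Q)=d_A(P)+\dim A_Q$, and by (1),
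\[
g(P\cup Q)\ge g(P)+\dim(AB)_Q\ge g(P)+\dim A_Q+d_B(Q)-1 .
\]
This proves the claim unless $d_B(P\cup Q)=d_B(P)+d_B(Q)$. In that case the restrictions of $B$ and $AB$ to $P\cup Q$ are direct sums, so $g(P\cup Q)=g(P)+g(Q)$. Since $g(Q)>\dim(AB)_Q$, the claim follows again.

By maximality $g(P\cup Q)=\dim AB$. So $d_A(P\cup Q)=\dim A$ and $A_{P^c}=A_Q$. Now add the elements of $Q^c\setminus P$ to $P$ one at a time. This leaves $d_A$ unchanged, and $g$ increases whenever $d_B$ does. So $Q^c$ is tight, and maximality gives $P=Q^c$. Then (1) and \eqref{outside} give $\lambda_B(Q)\le1$, a contradiction. Thus $C$ is full spark, and by symmetry so are $A$ and $B$.
\end{proof}

Let $z$ be a smooth map from a connected manifold to $\T^E$. At each point let $T$ be the complex span of the logarithmic derivatives $\dot z/z$ in all directions. Note that $T=\bar T$. If $A,A'$ are fixed subspaces and $A\cap z^{-1}A'$ has constant dimension, then differentiating a section gives
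\begin{equation}\label{diff}
T\,(A\cap z^{-1}A')\subseteq A+z^{-1}A'.
\end{equation}
The same holds with $z$ in place of $z^{-1}$.

Now let $\Phi$ be a block and let $L'$ be $L$ or $\bar L$. Let $u\mapsto u'\in L'$ be smooth and semialgebraic on an open set $\Omega\subseteq L$, with $|u'|=|u|$. On $\T\times\Omega$ define
\[
z=cu'/u,\qquad F=L\cap z^{-1}L',\qquad G=L+z^{-1}L',\qquad K=G^\perp=L^\perp\cap zL'^\perp .
\]
We shrink $\Omega$ so that it is connected, \eqref{rho} and Lemma \ref{generic}(1) hold on it, and the functions $d_T,d_F,d_K$ are constant. Put $f=\dim F$ and $k=N-f$, so that $\dim G=2k+f$. Note that $u\in F$, and that $k=0$ means $zL=L'$.

\begin{proposition}\label{family}
We have $\dim T=2k+1$ and $G/u\subseteq R$, and $T,F,K$ is a critical triple. If $k\ge1$ and $f\ge2$, then $T,F,K$ are full spark.
\end{proposition}

\begin{proof}
Since $\Phi$ is solid, $R$ is connected of dimension $2N-1$. Differentiating $\log|u|=\log|u'|$ gives $\re(L/u)\subseteq\re(L'/u')$, and equality holds by dimension. Hence
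\begin{equation}\label{RG}
R=G/u+\overline{G/u}.
\end{equation}
If $\dot z/z$ is a constant vector in the direction $\dot u$, then $\dot u\in F$. So $\dim T\ge2k+1$. By \eqref{diff}, $TF\subseteq G$.

\emph{Claim 1: $TF$ is connected.}

Suppose $TF$ is a direct sum of connected spaces on a partition $\{E_j\}$ with at least two parts. Let $H$ consist of the vectors constant on each part. Then $Hu\subseteq TF$, so $H\subseteq R$. By \eqref{RG} we have $TF\ne G$. Corollary \ref{kneser} on each part now gives
\[
\sum_j\big(d_T(E_j)+d_F(E_j)-1\big)<2k+f\le\dim T+f-1 .
\]
So $\sum_j(d_F(E_j)-1)<f-1$, and the map $F\to\bigoplus_jF|_{E_j}/\C u|_{E_j}$ has a kernel of dimension at least two. Thus $H\cap L/u$ contains a nonconstant vector. By Lemma \ref{generic}(1), a nontrivial indicator preserves $L/u+H$. It also preserves the conjugate space, and hence their sum $R$. This contradiction proves Claim 1.

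Corollary \ref{kneser} now gives $\dim T=2k+1$ and $TF=G$. So $T$, $F$ and $K$ are connected; here $\dim K=M-2N+f\ge f$. The space $(FK)^\perp$ contains $T$, and its product with $F$ is $G$. By Corollary \ref{kneser} it equals $T$. Likewise $(TK)^\perp=F$, so the triple is critical. Counting dimensions in \eqref{RG} also gives
\begin{equation}\label{TG}
G/u\cap\overline{G/u}=T.
\end{equation}

\emph{Claim 2: If $f\ge2$, there is no cut.}

Otherwise choose a minimal cut $S$ with $F_S\neq0$. By Lemma \ref{triple}(3) it is an $F$-set. Suppose it is not a $K$-set. Then each summand $Q$ of $K_S$ is a smaller cut, so $F_Q=0$ and $F|_Q=\C u|_Q$. By \eqref{RG}, $R|_Q=(G/u)|_Q=T|_Q$, so $uK_Q$ annihilates $R$. With Lemma \ref{triple}(2), this gives
\[
d_R(S)\le|S|-\dim K_S=\dim T_S+\dim F_S+1 .
\]
On the other hand, $\dim G_S=|S|-d_K(S)=\dim T_S+\dim F_S$. So by \eqref{TG},
\[
\dim R_S\ge2\dim G_S-\dim T_S=\dim T_S+2\dim F_S\ge d_R(S).
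\]
This contradicts the connectedness of $R$. So $S$ is also a $K$-set.

Apply \eqref{diff} to $L_S$ and $L'_S$, and use Lemma \ref{triple}(1). We get
\[
\dim T_S+\dim F_S\le\dim TF_S\le2\dim L_S-\dim F_S .
\]
In the same way, $\dim T_S+2\dim K_S\le2\dim(L^\perp)_S$. Adding gives $\dim L_S+\dim(L^\perp)_S\ge|S|-1$, that is, $\lambda_L(S)\le1$. This contradicts \eqref{threeconn} and proves Claim 2. Lemma \ref{triple}(4) finishes the proof.
\end{proof}

Next we see that in the full spark case, the map $z$ determines the space it came from.

\begin{lemma}\label{torelli}
Let $z$ be a smooth map from a connected manifold to $\T^E$, with $T$ everywhere full spark of dimension $2k+1\ge3$. Let $L_1,L_2\subseteq\C^E$ have dimension $k+f$, with $F_j=L_j\cap z^{-1}L_j$ everywhere full spark of dimension $f\ge1$. If $|E|\ge2k+f+2$, then $L_2=\sigma L_1$ for a vector $\sigma$ with no zero entries.
\end{lemma}

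\begin{proof}
The space $G_j=L_j+z^{-1}L_j$ has dimension $2k+f$ and contains $TF_j$. Given $2k+f$ coordinates, a product from $TF_j$ can be made to vanish at all but any chosen one of them. So $G_j=TF_j$, and this space is full spark. We use induction on $f$.

Let $f=1$, and work locally with smooth vectors $w_j$ spanning $F_j$. Differentiating $w_j,zw_j\in L_j$ twice along a curve gives $\ddot zw_j+2\dot z\dot w_j\in zG_j=zw_jT$. Divide by $zw_j$ and subtract the two relations. With $\sigma=w_2/w_1$ we get
\[
(\dot z/z)(\dot\sigma/\sigma)\in T .
\]
So if $\dot z/z$ has minimal support in $T$, then $\dot\sigma/\sigma$ is constant on this support. Fix $a,b\in E$. Since $T$ is full spark of codimension at least two, it has a basis of imaginary vectors of minimal support whose supports all contain $a$ and $b$. The directions in which $\dot z/z$ is one of these vectors span the tangent space. So $\sigma_a/\sigma_b$ is constant, and after rescaling $w_2$ the vector $\sigma$ is constant. The fixed space $L_0=L_1\cap\sigma^{-1}L_2$ contains $w_1$ and $zw_1$, so $Tw_1\subseteq L_0+z^{-1}L_0$. Hence $2k+1\le2\dim L_0-1$, and $L_0=L_1$.

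Let $f\ge2$, and let superscripts denote the subspace vanishing at the given coordinates. By induction on $E\setminus\{a\}$, we have $L_2^a=\sigma^aL_1^a$ for each $a$. For $a\ne b$, the vector $\sigma^a/\sigma^b$ on $E\setminus\{a,b\}$ preserves $L_1^{ab}+z^{-1}L_1^{ab}$. By dimension this space is $G_1^{ab}$, which is connected. So $\sigma^a/\sigma^b$ is constant, and the $\sigma^a$ are multiples of the restrictions of one vector $\sigma$. Since $L_j=L_j^a+L_j^b$, we get $L_2=\sigma L_1$.
\end{proof}

\begin{theorem}\label{block}
Let $\Phi$ be a block which is not thin. For almost every $u\in L$, every partner of $u$ is either $cu$ with $c\in\T$, or $\sigma\bar u$ with $\sigma\in\T^E$ and $\sigma\bar L=L$.
\end{theorem}

\begin{proof}
Otherwise choose partners $u'$ of neither kind on an open set. Apply Proposition \ref{family} to $u\mapsto u'\in L$, keeping its notation. Apply it also to $u\mapsto\bar u'\in\bar L$, marking these objects with a tilde. By the choice of $u'$, we have $k,\tilde k\ge1$. Since $\tilde F$ contains both $u$ and $u'$, the space $\tilde G$ is full spark. Note that
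\begin{equation}\label{three}
\bar L\cap z^{-1}\bar L=\bar z\bar F,\qquad L^\perp\cap z^{-1}L^\perp=z^{-1}K .
\end{equation}

\emph{Case 1: $f\ge2$.} Then $T,F,G,K$ are full spark. Let $S$ be any set of size $2N$. Restriction to $S$ is injective on $G$, and $\dim K_S=f$. By \eqref{three}, Lemma \ref{torelli} applies on $S$ to $\bar L|_S$ and $(L|_S)^\perp$. It gives $\sum_{i\in S}\sigma_i|\xi_i|^2=0$ for all $\xi\in L$. So any $2N$ intensities are linearly dependent and $\Phi$ is thin, a contradiction.

In the remaining cases $f=1$, and it is enough to prove $\bar L=\sigma L$ for some $\sigma$. Indeed, \eqref{three} then shows that $\bar u'$ is a multiple of $\sigma u$, which contradicts $\tilde k\ge1$.

\emph{Case 2: $f=1$ and $M>2N$.} Here $T=R$ by dimension. A circuit $S$ of the matroid $\rho$ is connected, so $|S|=2r(S)$. Hence $d_{\tilde G}(S)\le2r(S)-1<|S|$. As $\tilde G$ is full spark, restriction to $S$ is injective on $\tilde G\supseteq L$. So $r(S)=N$, every circuit has size $2N$, and $T$ is full spark. Now apply Lemma \ref{torelli} to $L$ and $\bar L$.

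\emph{Case 3: $f=1$ and $M=2N$.} Let the columns of matrices $X$ and $Y$ be bases of $L$ and $L^\perp$. Put $D(\zeta)=\det(Y^{\mathsf T}\diag(\zeta)X)$ for $\zeta\in\C^E$. At $\zeta=z$ the matrix has corank one. The gradient of $D$ there is the product of a nonzero vector of $F$ and a nonzero vector of $z^{-1}K$, so it has no zero entries. Since $D$ has degree at most one in each variable, its factors involve disjoint sets of variables. So $D$ is irreducible and involves every variable.

As $\dim T=M-1$, the values of $z$ are Zariski dense in $\{D=0\}$. By \eqref{three}, the polynomial with conjugate coefficients also vanishes at them, so it is a multiple of $D$. Choose a real $\zeta$ with no zero entries and $D(\zeta)\ne0$, and put
\[
P=X\big(Y^{\mathsf T}\diag(\zeta)X\big)^{-1}Y^{\mathsf T}\diag(\zeta).
\]
This is an idempotent with range $L$ and kernel $\zeta^{-1}L$. The polynomial
\[
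\det(I+\diag(y)P)=D(\zeta+\zeta y)/D(\zeta)
\]
is real and irreducible, and it involves every variable. So $P$ is irreducible and has the same principal minors as $\bar P$. For $\Pi=\diag(1_S)$, the commutator
\[
\Pi P-P\Pi=(I-P)\Pi P-P\Pi(I-P)
\]
has rank $2\lambda_L(S)$. Its rank is also the sum of the ranks of $P[S,S^c]$ and $P[S^c,S]$. By \eqref{threeconn}, Theorem \ref{loewy} applies. Comparing ranges, we get $\bar L=\sigma L$ or $\bar L=\sigma L^\perp$ for some $\sigma$. The second alternative gives a linear relation among the $2N$ intensities, which would make $\Phi$ thin.
\end{proof}

\begin{corollary}\label{blockalg}
A complex block yields almost everywhere phase retrieval. For a real block, let $\xi_a=\ip{x}{e_a}$, where $\{e_a\}$ is a basis of $V_\R$. Then $\cA(\Phi)$ consists of the polynomials invariant under $\T$ and under $\xi\mapsto\bar\xi$, and it is generated by the intensities of the vectors in $V_\R$.
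\end{corollary}

\begin{proof}
If $\sigma\bar L=L$ with $\sigma\in\T^E$, then $\sigma^{-1/2}L$ is closed under conjugation, so the block is real. Such a $\sigma$ is unique up to a constant because $L$ is connected. Now apply Theorem \ref{block}. The invariants of $O(2)$ are generated by the $\re(\xi_a\bar\xi_b)$ \cite{We}, and these have the same span as the intensities from $V_\R$.
\end{proof}

\section{Minimal frames and Naimark complements}

We turn to the ambiguities in thin blocks and between components. Call $\Phi$ {\bf minimal} if $M=\rho(E)=2N-1$. Then $|S|=\rho(S)\le2r(S)-1$ for all nonempty $S$. In this section $\Phi$ is minimal and $N\geq2$.

Polynomials are holomorphic polynomials on $L\times\bar L$, in which the signals are the {\bf real points} $(u,\bar u)$. The intensity map becomes $\mu(u,v)=uv$. Its Jacobian has size $(2N-1)\times2N$ and annihilates $(u,-v)$. So its signed maximal minors are the coordinates of $(u,-v)$ times one nonzero polynomial $J$.

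A {\bf stress} at $(u,v)$ is a linear relation $\omega$ among the rows of the Jacobian; that is, $\omega v\in L^\perp$ and $\omega u\in\bar L^\perp$. At a real point $w$ with no zero entries, the kernel of the real differential consists of the vectors $itw\in L$ with $t$ real. We call such a $t$ a {\bf flex}.

\begin{definition}
A real point $w$ with no zero entries is a {\bf fold point} if its stresses form a line $\C\omega$, and $\sum_i\omega_it_i^2|w_i|^2\ne0$ for a flex $t$.
\end{definition}

By the formula for the derivative of a determinant of corank one, this sum is a nonzero multiple of the derivative of $J$ in the direction $itw$. So near a fold point, the real zeros of $J$ form a smooth hypersurface of fold points. Choosing $t$ smoothly on it, the map
\begin{equation}\label{fold}
(w,\varepsilon)\mapsto(1+i\varepsilon t)w
\end{equation}
is a local diffeomorphism onto an open subset of $L$. The points with parameters $\varepsilon$ and $-\varepsilon$ are partners.

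\begin{proposition}\label{folds}
The fold points are Zariski dense in every irreducible component of $\{J=0\}\subseteq L\times\bar L$. In particular, $J$ is squarefree.
\end{proposition}

\begin{proof}
Fix a component. Let $S$ be a minimal support of a stress at its generic point, so that the stresses supported in $S$ form a line. Having a nonzero stress supported in $S$ is a proper closed condition on $(u|_S,v|_S)$. So the component is the preimage of an irreducible hypersurface $\Sigma\subseteq L|_S\times\bar L|_S$.

\emph{Claim 1: $|S|=2r(S)-1$, and the real points are Zariski dense in $\Sigma$.}

At a generic point of $\Sigma$ no pair $(u_i,v_i)$ is zero, so these pairs span lines $\ell=(\ell_i)\in(\mathbb{P}^1)^S$. Let $\Lambda$ be the closure of the set of these $\ell$. Let $F(\ell)$ be the space of points of $L|_S\times\bar L|_S$ whose $i$th pair lies in $\ell_i$ for all $i$. The linear relations among these $|S|$ equations are the stresses. So $\dim F(\ell)=2r(S)-|S|+1$.

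Put $Y=(L|_S)^\perp$. The point $(\omega u,\omega v)\in\bar Y\times Y$ spans the same lines $\ell$. So $\Lambda$ lies in the closure of the image of the corresponding rational map $\bar Y\times Y\dashrightarrow(\mathbb{P}^1)^S$. This closure is irreducible of dimension at most $2(|S|-r(S))-1$. Therefore
\[
2r(S)-1=\dim\Sigma\le\dim\Lambda+2r(S)-|S|+1\le|S|\le2r(S)-1 ,
\]
and equality holds throughout. So $\Lambda$ is the whole closure of the image, and $\Sigma$ is the closure of the union of the planes $F(\ell)$ over generic $\ell\in\Lambda$.

The points $(\bar\nu,\nu)$ are Zariski dense in $\bar Y\times Y$. For the corresponding $\ell$, the plane $F(\ell)$ is invariant under $(u,v)\mapsto(\bar v,\bar u)$, so its real points are Zariski dense in it. This proves Claim 1. These real points are the signals whose phases agree, modulo $\pi$, with those of the vector $\bar\nu$ from the Naimark complement $\bar Y$.

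No nonzero holomorphic polynomial $g(u)$ vanishes on $\Sigma$. Otherwise, by Claim 1, so would $\bar g(v)$, and $\Sigma$ would have codimension two. So a generic real point $w$ of $\Sigma$ has no zero entries, satisfies Lemma \ref{generic}(1) for $L|_S$, and satisfies Lemma \ref{generic}(2).

\emph{Claim 2: The fold points of $\{\varphi_i\}_{i\in S}$ are Zariski dense in $\Sigma$.}

Take such a $w$, with real stress $\omega$ and nonconstant flex $t$. Then $m=\omega|w|^2$ annihilates $(L|_S)/w$. For small real $s$, the point $(1+st)w$ lies in the same plane $F(\ell)$. It has stress $\omega/(1+st)$ and flex $t/(1+st)$. So it is a fold point unless
\[
\sum_{i\in S}\frac{m_it_i^2}{1+st_i}=0 .
\]
Suppose this holds identically in $s$. Taking residues and using $\sum m_i=0$, we see that $m$ sums to zero on each level set of $t$. So $m$ annihilates $(L|_S)/w+H$, where $H$ consists of the vectors constant on these level sets. By Lemma \ref{generic}(1), so does $1_Pm$ for each level set $P$. Then $1_P\omega$ is a stress of smaller support, a contradiction. Hence $w$ is a limit of fold points in $\Sigma$, which proves Claim 2.

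Finally, let $w\in\Sigma$ be a fold point satisfying Lemma \ref{generic}(2). At almost every extension $u\in L$ of $w$, the differential maps $L_{S^c}$ onto $\R^{S^c}$. So all stresses at $u$ are supported in $S$, and the flex of $w$ extends to a flex of $u$. Thus $u$ is a fold point, and these points are Zariski dense in the preimage of $\Sigma$. Since $dJ\ne0$ at fold points, $J$ is squarefree.
\end{proof}

We now use the folds to divide by the Jacobian.

\begin{theorem}\label{descent}
Let $\Phi$ be minimal, and let $E_1,\dots,E_n$ be a partition with $|E_j|=2r(E_j)-1$. Let $x_j$ be the orthogonal projection of $x$ onto $W_j=W_{E_j}$. Suppose a polynomial $p$ satisfies $p(x')=p(x)$ for almost every $x$ and all $x'$ with $x_j'\in\T x_j$ for every $j$. Then
\[
p(x)=\tilde p(x_1,\dots,x_n)
\]
for a polynomial $\tilde p$ on $W_1\times\dots\times W_n$ which is invariant under $\T^n$.
\end{theorem}

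\begin{proof}
Let $\pi(z,x)=(z_1x_1,\dots,z_nx_n)$, where $z\in\T^n$ and $z_1=1$. The source and target have the same dimension. Let $\Delta(x)$ be the Jacobian matrix of $\pi$ at $(1,x)$. The intensity map factors through $\pi$, and the chain rule gives
\[
J=\mbox{const}\cdot\det\Delta\cdot\prod_jJ_j(x_j),
\]
where $J_j$ belongs to the minimal frame $\{\varphi_i\}_{i\in E_j}$ and is constant for a singleton. By Proposition \ref{folds}, $\det\Delta$ is nonzero and squarefree, and fold points are Zariski dense in its zero set.

Say that a homogeneous polynomial $q$ has {\it weight} $\chi\in\mathbb{Z}^n$ if, for almost every $x$, we have $q(x')=z^\chi q(x)$ whenever $z\in\T^n$ and $x_j'=z_jx_j$ for all $j$. Let $\Omega$ be an open set of full measure, invariant under nonzero scalars, on which this holds and $\det\Delta\ne0$. Then
\[
\tilde q(\pi(z,x))=z^\chi q(x),\qquad x\in\Omega,
\]
defines a smooth function on an open $\T^n$-invariant subset of $\prod W_j$.

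\emph{Claim: Let $\partial$ be the derivative in a complex coordinate of some $W_j$, or in its conjugate. Then $(\partial\tilde q)(x_1,\dots,x_n)$ is a polynomial in $x$ which has a weight.}

The differential of $\tilde q$ satisfies $d\tilde q\cdot\Delta=b$, where
\[
b(\theta,\xi)=i(\chi\cdot\theta)q(x)+dq_x(\xi).
\]
So $d\tilde q=b\operatorname{adj}(\Delta)/\det\Delta$. Let $w$ be a fold point with $\det\Delta(w)=0$. The kernel of $\Delta(w)$ is spanned by $(-t,itw)$, where $t$ is a flex which is constant on each $E_j$ and is read as a vector in $\R^n$. The same is true at all nearby fold points. Since \eqref{fold} is a local diffeomorphism, the weight identity and continuity give
\[
q\big((1-i\varepsilon t)w\big)=\Big(\frac{1-i\varepsilon t}{1+i\varepsilon t}\Big)^{\chi}q\big((1+i\varepsilon t)w\big)
\]
for small $\varepsilon$. Differentiating at $\varepsilon=0$ gives $b(-t,itw)=0$. So $b\operatorname{adj}(\Delta)$ vanishes at $w$. By Zariski density it is divisible by $\det\Delta$, and $\partial\tilde q$ restricts to a polynomial.

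The function $\partial\tilde q$ transforms under $\T^n$ by a character. The image of $\T^{n-1}\times\Omega^c$ under $\pi$ is null. So for almost every $x$, all the $x'$ in the definition of weight lie in $\Omega$. Hence the polynomial has a weight, and the Claim is proved.

We may assume $p$ is homogeneous, and it has weight zero. Apply the Claim repeatedly. Each derivative lowers the degree of homogeneity by one, so all derivatives of $\tilde p$ of order greater than $\deg p$ vanish. Thus $\tilde p$ agrees with a polynomial on a ball about a point $\pi(1,x)$. This polynomial is $\T^n$-invariant and restricts to $p$, since both identities hold locally.
\end{proof}

\section{The identity operator, retrievable polynomials and phase retrieval}

It remains to join the blocks into components and the components into the frame. The first lemma has a counterpart for frameworks in \cite{JJS}.

\begin{lemma}\label{hinge}
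The intensity of the hinge of a split is retrievable.
\end{lemma}

\begin{proof}
Write $y_h(x)=|\ip{x}{h}|^2$. If the lemma fails, choose partners $x'$ with $y_h(x')\ne1$ smoothly on a connected open subset of the slice $\ip{x}{h}=1$. Extend the choice by complex scaling.

The halves are solid, so $\rho(S)=2r(S)-1$. The intensities in $S$ have this Jacobian rank at a generic $x$, and hence also at $x'$. So when $x$ moves orthogonally to $W_S$, the projection of $x'$ onto $W_S$ changes only by a phase. The same holds for $S^c$. These two sets of directions span the slice, so $y_h(x')=\gamma y_h(x)$ on an open set, for a constant $\gamma\ge0$ with $\gamma\neq1$.

Let $y$ list $2r(S)-1$ algebraically independent intensities from $S$. There is a relation $P(y,y_h)=0$ with $P(\cdot,0)\ne0$. Evaluating any relation at $x'$ shows that it stays a relation when $y_h$ is replaced by $\gamma y_h$. So $P(y,\gamma^ly_h)=0$ for all $l\ge1$. Whether or not $\gamma=0$, this forces $P(y,0)=0$, a contradiction.
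\end{proof}

\begin{definition}
A frame is {\bf balanced} at one of its vectors $g$ if every retrievable polynomial divisible by one of $\ip{x}{g}$, $\overline{\ip{x}{g}}$ is also divisible by the other.
\end{definition}

\begin{lemma}\label{thin}
For a thin block, $\cA(\Phi)$ is generated by the intensities of $\Phi$. Thin blocks and real blocks are balanced at each of their vectors.
\end{lemma}

\begin{proof}
Real blocks are balanced by the symmetry in Corollary \ref{blockalg}. Let $\Phi$ be thin, fix $i$, and choose a minimal subframe containing $\varphi_i$. Its intensities $y$ span all the others, so it has the same partners as $\Phi$. By Theorem \ref{descent} for the partition into singletons, every retrievable polynomial has the form $P(y)$.

By Proposition \ref{folds}, $J$ does not vanish identically on the hyperplane $u_i=0$ of $L\times\bar L$. So $\mu$ maps this hyperplane onto a Zariski dense subset of $\{y_i=0\}$. Hence if $u_i$ divides $P(y)$, then $y_i=u_iv_i$ does. The same holds for $v_i$.
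\end{proof}

\begin{lemma}\label{glue}
Let the spans of $\Phi_1$ and $\Phi_2$ meet in a line $\C h$ which contains a vector of each family. Let $\Phi=\Phi_1\cup\Phi_2$.
\begin{enumerate}
\item If $\Phi_1$ or $\Phi_2$ is balanced at $h$, then $\cA(\Phi_1)$ and $\cA(\Phi_2)$ generate $\cA(\Phi)$.
\item Let $g\in\Phi$. If each $\Phi_j$ containing a multiple of $g$ is balanced at $g$, then so is $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
The slice $\ip{x}{h}=1$ is the product of the corresponding slices in the two spans, and partners are chosen independently in the two factors. Let $\cB,\cB_1,\cB_2$ be the retrievable polynomials on the three slices. By Fubini's theorem, $\cB=\cB_1\otimes\cB_2$. Restriction identifies the part of $\cA(\Phi)$ of bidegree $(d,d)$ with the elements of $\cB$ of degree at most $d$ in each of $x$ and $\bar x$. So $\Phi$ is balanced at $h$ exactly when each element of $\cB$ has the same degree in $x$ as in $\bar x$. The same applies to $\Phi_1$ and $\Phi_2$.

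Suppose $\Phi_2$ is balanced at $h$. The two degree filtrations of $\cB_2$ coincide, so we can choose a basis $\{q_\alpha\}$ adapted to both. For $p=\sum p_\alpha q_\alpha$ with $p_\alpha\in\cB_1$, we have
\[
\deg_xp=\max_\alpha(\deg_xp_\alpha+\deg_x q_\alpha),
\]
and likewise for $\bar x$. Homogenizing each term proves (1). The same formula proves (2) when $g$ is parallel to $h$.

If $g\in\Phi_1$ is not parallel to $h$, expand $p$ in any basis of $\cB_2$. Then $\ip{x}{g}$ divides $p$ exactly when it divides every $p_\alpha$. The same is true of its conjugate, and homogenization affects neither condition. This proves (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The case $N=1$ is clear, so let $N\ge2$.

\emph{Step 1: $\Phi$ is solid.} By Lemma \ref{hinge} we may replace $\Phi$ by the union of its blocks. Join each block to each hinge line which contains one of its vectors. By induction on the number of splits, this graph is a tree, and $\C^N$ is the direct sum of the spans of the blocks with the copies of each hinge line identified. Both statements survive merging the blocks of each cluster. Call the clusters, the real blocks and the thin blocks {\it pieces}.

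For almost every $x$ no hinge coefficient vanishes, so the phases on adjacent complex blocks must agree. Thus a cluster yields almost everywhere phase retrieval, and its algebra is generated by the intensities from its span. Corollary \ref{blockalg} and Lemma \ref{thin} give the algebras of the other pieces.

Attach the pieces one at a time along the tree. By Lemmas \ref{thin} and \ref{glue}(2), each partial union is balanced at every vector which is not parallel to a vector of one of its clusters. A hinge line meets at most one cluster, so at each attachment one side is balanced at the hinge. Lemma \ref{glue}(1) now proves the theorem for $\Phi$.

\emph{Step 2: Separating the components.} Let $E_1,\dots,E_n$ be the components of an arbitrary frame, with subframes $\Phi_j$, spans $W_j$ and projections $x_j$. Each $\cA(\Phi_j)$ lies in $\cA(\Phi)$. By Step 1, it is enough to show that they generate it.

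Choose a basis of the matroid $\rho$. It has $2r(E_j)-1$ elements in $E_j$. Extend it to a minimal frame by adding new vectors. This is possible because, if $x\neq0$ and $\xi\notin i\R x$, some intensity has nonzero derivative at $x$ in the direction $\xi$. Let $p\in\cA(\Phi)$, and apply Theorem \ref{descent} with each new vector as its own part. Near a generic point, we can vary the new intensities freely while keeping $x_1,\dots,x_n$ fixed up to phases. This does not change $p$. Hence
\[
p(x)=\tilde p(x_1,\dots,x_n)=\sum_\alpha p_\alpha(x_1)\,q_\alpha(x_2,\dots,x_n),
\]
where $\tilde p$ is $\T^n$-invariant and the $q_\alpha$ are linearly independent. We will show that each $p_\alpha$ lies in $\cA(\Phi_1)$. The same argument in the other variables then gives $\tilde p\in\bigotimes_j\cA(\Phi_j)$, as required.

\emph{Step 3: Extending partners.} Suppose $p_\alpha\notin\cA(\Phi_1)$. On an open subset of $W_1$, choose $\Phi_1$-partners $a\mapsto a'$ smoothly with $p_\alpha(a')\ne p_\alpha(a)$. Let $\mathcal Z\subseteq W_1$ be the Zariski open set of Lemma \ref{generic}(2) for $S=E_1$, and fix a point $a^0\in\mathcal Z$ of the domain. All but finitely many points of any complex line through $a^0$ lie in $\mathcal Z$, and we may take $\mathcal Z$ to be a cone. So after multiplying every $a'$ by one unimodular constant, the midpoint $w$ of $a^0$ and its partner lies in $\mathcal Z$.

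By Lemma \ref{generic}(2) there is an $x$ with $x_1=w$ at which the intensities have rank $\sum_{j\ge2}(2r(E_j)-1)$ on the directions orthogonal to $W_1$. Hence the map $\T^n\times\C^N\to\prod W_j$, $(z,x)\mapsto(z_jx_j)_j$, is a submersion at $(1,x)$. Its image contains a neighborhood $U\times U'$ of $(w,x_2,\dots,x_n)$. Almost every point of this neighborhood comes from a signal at which $p$ is determined. So for almost every $(b,b'')\in U\times U'$ and every $\Phi_1$-partner $b'\in U$ of $b$, we have $\tilde p(b',b'')=\tilde p(b,b'')$. Therefore $p_\alpha(b')=p_\alpha(b)$ for almost every $b\in U$ and all its partners $b'\in U$.

For real $s$ put $a_s=(1-s)a+sa'$. Then $a_s$ and $a_{1-s}$ are $\Phi_1$-partners. Both lie in $U$ when $a$ is near $a^0$ and $s$ is near $1/2$. The Jacobian determinant of $a\mapsto a_s$ at $a^0$ is a polynomial in $s$ which equals $1$ at $s=0$. So by continuity, $p_\alpha(a^0_s)=p_\alpha(a^0_{1-s})$ for all but finitely many $s$ near $1/2$. Both sides are polynomials in $s$, so they agree at $s=0$. This contradicts the choice of $a'$.
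\end{proof}

We close with three consequences. The first extends the result for bases in \cite{BCCJW}.

\begin{corollary}
Suppose $|S|\le2r(S)-1$ for every nonempty $S\subseteq E$. Then the retrievable polynomials are exactly the polynomials in the measured intensities. Moreover, norm retrieval, almost everywhere norm retrieval, and $I\in\lspan\{\varphi_i\varphi_i^*\}_{i\in E}$ are equivalent.
\end{corollary}

\begin{proof}
Here $\rho(E)=M$, so the components are singletons and $\widehat\Phi=\Phi$.
\end{proof}

\begin{corollary}\label{pr}
For $N\ge2$, a frame for $\C^N$ yields almost everywhere phase retrieval if and only if it is solid and all its blocks are complex.
\end{corollary}

\begin{proof}
Such a frame is a single cluster. In every other case, Theorem \ref{main} shows that the retrievable Hermitian forms have dimension less than $N^2$. With two or more components, the dimension is at most $\sum r(E_j)^2$, where $\sum(2r(E_j)-1)\le2N-1$. With one component and two or more pieces, of dimensions $n_l\geq2$, it is at most $1+\sum(n_l^2-1)$, where $\sum(n_l-1)=N-1$. For a single thin or real block, it is $2N-1$ or $N(N+1)/2$.
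\end{proof}

For $N\geq2$ a solid frame has at least $2N$ vectors, so this contains the lower bound of \cite{Xu}. It also settles the Naimark complement question of \cite{BCCJW} in the complex, almost everywhere setting.

\begin{corollary}
Let $\Phi$ be a Parseval frame of $M$ vectors for $\C^N$ which yields almost everywhere phase retrieval, with $N\ge2$ and $M-N\ge2$. Its Naimark complement yields almost everywhere phase retrieval if and only if $M=2N$.
\end{corollary}

\begin{proof}
If both frames do, then $M\ge2N$ and $M\ge2(M-N)$, so $M=2N$.

Conversely, let $M=2N$. Such a frame is solid exactly when $2r(S)-|S|\ge1$ for all proper nonempty $S$. The rank function $r^*$ of the complement satisfies $2r^*(S)-|S|=2r(S^c)-|S^c|$. So the complement is solid. Neither frame has parallel vectors, and they have the same splits because $\lambda_L=\lambda_{L^\perp}$. For a split, the inequalities for $S$ and $S^c$ are equalities, so each half again has twice as many vectors as dimensions.

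The coefficient space of a half is the graph over $L|_S$ of a functional with kernel $L_S$. Its annihilator is the graph over $(L^\perp)|_S$ of a functional with kernel $(L^\perp)_S$. Hence, up to rescaling, the blocks of the complement arise from those of $\Phi$ by $L\mapsto\bar L^\perp$. A block with twice as many vectors as dimensions fails to be complex exactly when $\sigma\bar L=L$ for some $\sigma\in\T^E$, or $\sigma\bar L=L^\perp$ for some $\sigma$ with no zero entries. Both conditions are preserved by $L\mapsto\bar L^\perp$. Now apply Corollary \ref{pr}.
\end{proof}

Our arguments use the rank one structure of the measurements throughout.

\begin{problem}
Which polynomials are retrievable from the norms $\|P_ix\|$ when the projections $P_i$ have higher rank?
\end{problem}

\begin{thebibliography}{BCCJW}

\bibitem[BCCJW]{BCCJW} S. Bahmanpour, J. Cahill, P. G. Casazza, J. Jasper and L. M. Woodland, {\it Phase retrieval and norm retrieval}, arXiv:1409.8266.

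\bibitem[BCE]{BCE} R. Balan, P. G. Casazza and D. Edidin, {\it On signal reconstruction without phase}, Appl. Comput. Harmon. Anal. {\bf 20} (2006), 345--356.

\bibitem[Be]{Be} D. I. Bernstein, {\it Generic symmetry-forced infinitesimal rigidity: translations and rotations}, SIAM J. Appl. Algebra Geom. {\bf 6} (2022); arXiv:2003.10529.

\bibitem[BCR]{BCR} J. Bochnak, M. Coste and M.-F. Roy, {\it Real algebraic geometry}, Springer, 1998.

\bibitem[BDM]{BDM} T. Boothby, M. DeVos and A. Montejano, {\it A new proof of Kemperman's theorem}, Integers {\bf 15} (2015).

\bibitem[CC]{CC} P. G. Casazza and D. Cheng, {\it Associating vectors in $\C^n$ with rank 2 projections in $\R^{2n}$: with applications}, arXiv:1703.02657.

\bibitem[CGJT]{CGJT} P. G. Casazza, D. Ghoreishi, S. Jose and J. C. Tremain, {\it Norm retrieval and phase retrieval by projections}, arXiv:1701.08014.

\bibitem[Ch]{Ch} C. Chevalley, {\it Invariants of finite groups generated by reflections}, Amer. J. Math. {\bf 77} (1955), 778--782.

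\bibitem[DEPRY]{DEPRY} J. Draisma, S. Eggleston, R. Pendavingh, J. Rau and C. H. Yuen, {\it The amoeba dimension of a linear space}, arXiv:2303.13143.

\bibitem[FMNW]{FMNW} M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang, {\it Phase retrieval from very few measurements}, Linear Algebra Appl. {\bf 449} (2014), 475--499.

\bibitem[HRWX]{HRWX} M. Huang, Y. Rong, Y. Wang and Z. Xu, {\it Almost everywhere generalized phase retrieval}, Appl. Comput. Harmon. Anal. {\bf 50} (2021), 16--33.

\bibitem[JJ]{JJ} B. Jackson and T. Jord\'an, {\it Connected rigidity matroids and unique realizations of graphs}, J. Combin. Theory Ser. B {\bf 94} (2005), 1--29.

\bibitem[JJS]{JJS} B. Jackson, T. Jord\'an and Z. Szabadka, {\it Globally linked pairs of vertices in equivalent realizations of graphs}, Discrete Comput. Geom. {\bf 35} (2006), 493--512.

\bibitem[JT]{JT} T. Jord\'an and S. Tanigawa, {\it Characterizing globally linked pairs in graphs}, arXiv:2603.25428.

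\bibitem[Lo]{Lo} R. Loewy, {\it Principal minors and diagonal similarity of matrices}, Linear Algebra Appl. {\bf 78} (1986), 23--64.

\bibitem[MZ]{MZ} D. Mirandola and G. Z\'emor, {\it Critical pairs for the product Singleton bound}, IEEE Trans. Inform. Theory {\bf 61} (2015), 4928--4937.

\bibitem[TH]{TH} T. T. Tran and P. T. Huynh, {\it On phase and norm retrieval by subspaces}, arXiv:2601.01111.

\bibitem[We]{We} H. Weyl, {\it The classical groups}, Princeton University Press, 1939.

\bibitem[WW]{WW} N. White and W. Whiteley, {\it The algebraic geometry of stresses in frameworks}, SIAM J. Algebraic Discrete Methods {\bf 4} (1983), 481--511.

\bibitem[Xu]{Xu} Z. Xu, {\it The minimum number of measurements for almost-everywhere complex phase retrieval}, arXiv:2608.15003.

\end{thebibliography}

\end{document}
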